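# Worst-case iteration lower bounds for log barrier methods with exact Euclidean trust-region steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hinder and Ye showed that a trust-region method applied to the log barrier finds a $\mu$-approximate Fritz John point in $O(\mu^{-7/4})$ iterations, whereas $O(\mu^{-3/2})$ suffice without constraints. We show that no choice of radii closes this gap. Our results concern strictly feasible methods that fix the barrier parameter at $\mu$, exactly minimize the quadratic Taylor model of the barrier over a ball, and use step sizes of at most one. For each small $\mu$ we construct one problem, with a convex feasible region and $\Theta(\mu^{-7/4})$ variables and constraints, on which every such method needs $\Omega(\mu^{-7/4})$ iterations. The radii and step sizes may be chosen with full knowledge of the problem. For full steps accepted by the usual ratio test, $m$ simple bounds already force $\Omega(\sqrt m\,\mu^{-3/2})$ iterations, for $m$ between constant multiples of $\log(1/\mu)$ and $\mu^{-1/2}$. On these problems affine scaling needs only $O(\mu^{-3/2})$ iterations.

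## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad a(x)\ge 0,$$
with smooth $f:\mathbb R^n\to\mathbb R$ and $a:\mathbb R^n\to\mathbb R^m$. We call a feasible $x$ a *$(\mu,\tau)$-approximate Fritz John point* if some $(t,\lambda)\ge0$ satisfies
$$t+\|\lambda\|_1=1,\qquad \lambda_ia_i(x)\le2\mu\ \text{ for all } i,\qquad \|t\nabla f(x)-\nabla a(x)^T\lambda\|_2\le\tau\mu. \tag{1}$$
When $\tau=1$ we say *$\mu$-approximate*.

On $\mathcal X:=\{x:a(x)>0\}$ define the log barrier and its quadratic model,
$$\psi_\mu(x):=f(x)-\mu\sum_{i}\log a_i(x),\qquad \mathcal M_x(u):=\nabla\psi_\mu(x)^Tu+\tfrac12u^T\nabla^2\psi_\mu(x)u.$$
The interior point method (IPM) of Hinder and Ye [9] repeatedly minimizes $\mathcal M_x$ over a Euclidean ball. It reaches (1) in $O(\mu^{-7/4})$ iterations.

Their radius is set by a formula and has order $\mu^{3/4}$ when the multipliers are bounded. Without constraints, a radius of order $\mu^{1/2}$ gives the optimal rate $\mu^{-3/2}$. One might therefore hope to recover the exponent $3/2$ with an adaptive radius or with cubic regularization. One might also attribute the loss to the nonconvexity of the constraints.

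We show that neither is the case. Both results below assume a fixed barrier parameter, strictly feasible iterates and exact minimization of $\mathcal M_x$. The hard problems depend on $\mu$ but not on the radius rule.

- **The bound of [9] is optimal over all radii and all step sizes in $(0,1]$** (Theorem 1). For small $\mu$ the match includes the dependence on $\tau$, the initial barrier gap and the gradient Lipschitz constant. No descent condition is imposed. The feasible region is convex, and the size of the problem is proportional to the iteration bound.
- **Simple bounds suffice for full steps that pass a ratio test** (Theorem 2). For $\log(1/\mu)\lesssim m\lesssim\mu^{-1/2}$, a problem with at most $m$ bounds forces $\Omega(\sqrt m\,\mu^{-3/2})$ iterations. The objective and its first three derivatives are bounded by one on the feasible region. The largest $m$ again gives $\mu^{-7/4}$.

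The exponent has a simple source. At distance about $\sqrt\mu$ from a bound, the barrier term has second derivative of order one and third derivative of order $\mu^{-1/2}$. A smooth objective can cancel the former but not the latter. It can thus create a direction of curvature $-\nu$ along which the barrier falls by only $\mu\nu^3$.

We arrange that each step removes, on average, only a bounded number of these directions. While one remains, the trust-region multiplier is at least $\nu$, so a separate coordinate with slope $\mu$ gains only $\mu^2/\nu$ per step. At $\nu=\mu^{1/4}$ both quantities equal $\mu^{7/4}$.

**Outline.** After fixing notation and discussing earlier work, we define the class of methods in Section 2. Section 3 builds the family of problems. Sections 4 and 5 prove the two lower bounds, and Section 6 compares them with upper bounds.

### 1.1 Preliminaries

**Notation.** We write $S=\operatorname{diag}(a(x))$, $\nabla a(x)$ for the Jacobian, and $w_-=\max\{-w,0\}$. The norm of a $p$th derivative is the largest absolute $p$th directional derivative along a unit vector. This equals its operator norm.

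**Assumption 1.** The functions $f$ and $a_i$ are three times differentiable on $\mathbb R^n$. On $\mathcal X$, their second and third derivatives have norm at most $L_1$ and $L_2$ respectively. The starting point $x^0\in\mathcal X$ satisfies $\psi_\mu(x^0)-\inf_{\mathcal X}\psi_\mu\le\Delta$.

Under Assumption 1, if $\tau^2\mu\le L_1$ and $L_2^2\mu\le L_1^3$, then [9, Theorem 1] bounds the number of iterations by
$$O\left(1+\frac{\Delta}{\mu}\Big(\frac{L_1}{\tau^2\mu}\Big)^{3/4}\right). \tag{2}$$
The output $(x,y)$ of that method satisfies (1) with $(t,\lambda)=(1,y)/(1+\|y\|_1)$. A lower bound for (1) therefore also applies to the stronger stopping test used there.

### 1.2 Related work and motivation

Without constraints, cubic regularization [12] and suitable trust-region methods [6] find a point with gradient norm at most $\mu$ in $O(\mu^{-3/2})$ iterations. Carmon, Duchi, Hinder and Sidford [1] prove a matching oracle lower bound. Cartis, Gould and Toint [2, 3] construct slow examples for particular methods and for classes of regularized Newton methods. Like them, we restrict the form of the step rather than the information available. Jiang, Marumo, Jiang and Takeda [11] prove lower bounds for two restricted families of radius policies. No unconstrained example can force more than order $\mu^{-3/2}$ iterations for all radii, since a fixed radius attains that rate.

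For linear constraints, affine scaling IPMs attain the exponent $3/2$; see Haeser, Liu and Ye [8] and, for bounds, O'Neill and Wright [13]. For nonlinear constraints, this exponent is available with more expensive subproblems [4]. Pei et al. [14] report it for a composite-step IPM under uniform rank and boundedness assumptions. Jiang et al. [10] obtain the exponent $7/4$ with first derivatives, using local logarithmic coordinates and a constraint qualification. These methods use steps other than those of [9], and their stopping tests differ. We know of no earlier lower bound above $\mu^{-3/2}$ that holds for every radius rule on the log barrier.

Two ingredients of our construction have precedents. Limiting progress to one coordinate per iteration is the principle behind the chain functions of [1]. Du et al. [7] slow gradient descent with a succession of saddle points. Our saddles serve a different purpose: they keep the trust-region multiplier large, which delays another coordinate.

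## 2 The class of trust-region IPMs

Besides balls, we allow ellipsoids that combine the Euclidean and affine scaling norms. For $\gamma\ge0$ let
$$B_\gamma(x):=I+\frac{\gamma\mu}{L_1}\nabla a(x)^TS^{-2}\nabla a(x).$$

**Definition 1.** Points $x^0,x^1,\dots\in\mathcal X$ form a *trust-region sequence with shape bound $\Gamma$* if $x^{k+1}=x^k+\alpha_kd^k$, where $\alpha_k\in(0,1]$ and
$$\big(\nabla^2\psi_\mu(x^k)+\delta_kB_{\gamma_k}(x^k)\big)d^k=-\nabla\psi_\mu(x^k),\qquad \nabla^2\psi_\mu(x^k)+\delta_kB_{\gamma_k}(x^k)\succeq0 \tag{3}$$
for some $\delta_k\ge0$ and $\gamma_k\in[0,\Gamma]$. The sequence is *Euclidean* if $\Gamma=0$.

Every global minimizer of $\mathcal M_x$ over $\{u:u^TB_\gamma(x)u\le r^2\}$, for any $r>0$, satisfies (3). It also satisfies $\delta(r^2-d^TB_\gamma(x) d)=0$ [5, Corollary 7.2.2, after a linear change of variables].

Euclidean sequences thus include the iterates of [9, Algorithm 1] and of all its strictly feasible variants with other radii. They also include cubic regularization, and backtracking Newton methods that add a multiple of the identity to make $\nabla^2\psi_\mu$ positive definite. We do not count rejected trial steps.

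**Definition 2.** A trust-region sequence *passes the ratio test* with parameter $\theta\in(0,1)$ if, for all $k$,
$$\psi_\mu(x^{k+1})-\psi_\mu(x^k)\le\theta\,\mathcal M_{x^k}(x^{k+1}-x^k).$$

Only Theorem 2 needs Definition 2.

## 3 Lemmas on a family of hard problems

### 3.1 A barrier with its curvature removed

For $w\in(-2,1)$ let
$$\phi(w):=-\log(1-w)-\log(1+w/2)-\tfrac12w-\tfrac58w^2.$$
This is the log barrier of the interval minus its quadratic Taylor polynomial at zero.

**Lemma 1.**

(a) On $(-2,1)$ we have $\phi(w)\ge\frac7{24}w^3$.

(b) On $[0,1)$ we have $\phi''(w)\ge0$ and $w^2/2\le\phi'(w)\le w\phi''(w)$.

(c) On $[0,\frac1{10}]$ we have $\phi''(w)\le3w$ and $\phi(w)\le w^3/2$.

(d) If $\nu>0$, $|\kappa|\le2\nu$, $0<b\le\nu^2$ and $w\in[0,1)$, then $\phi(w)-\frac12\kappa w^2-bw\ge\frac1{12}w^3-42\nu^3$.

*Proof.* We have $\phi(0)=\phi'(0)=\phi''(0)=0$. The function $\phi'''(w)=2(1-w)^{-3}-2(2+w)^{-3}$ is increasing, equals $7/4$ at zero, and is less than $3$ at $1/10$. Integration gives (a), (b) and (c). For (d), note that $\nu w^2+\nu^2w$ is at most $\frac5{24}w^3$ when $w\ge6\nu$, and at most $42\nu^3$ otherwise. ∎

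### 3.2 The problems

We use scaled coordinates $x=\ell\cdot(z,w)$ with $z\in\mathbb R$ and $w\in\mathbb R^N$, where
$$\ell:=2\sqrt{\mu/L_1},\qquad \varepsilon:=8\tau\sqrt{\mu/L_1}.$$
Fix a smooth, compactly supported $h:\mathbb R\to[-4,4]$ with $h(s)=s$ on $[-1,3]$. Given $Z,b,G>0$ and smooth functions $\kappa_i(z)$, define $f(x):=\mu F(z,w)$ by
$$F(z,w):=-\varepsilon Z\,h(z/Z)-\sum_{i}\Big[\big(\tfrac12+b\big)w_i+\big(\tfrac58+\tfrac12\kappa_i(z)\big)w_i^2\Big]. \tag{4}$$
The constraints are
$$G(1-w_i)\ge0,\qquad G(2+w_i)\ge0, \tag{5}$$
and the starting point is $x^0=0$. Up to an additive constant, $\psi_\mu/\mu$ equals
$$\Psi(z,w):=-\varepsilon Z\,h(z/Z)+V(z,w),\qquad V(z,w):=\sum_i\Big[\phi(w_i)-\tfrac12\kappa_i(z)w_i^2-bw_i\Big].$$

In the scaled coordinates, (3) holds with $\Psi$ in place of $\psi_\mu$, once $d^k$ is divided by $\ell$ and $\delta_k$ is multiplied by $\ell^2/\mu$. In Sections 4 and 5, $d$ and $\delta$ denote these scaled quantities. The matrix $B=B_\gamma(x)$ is diagonal, with
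$$B_{zz}=1,\qquad B_{ii}=1+\tfrac\gamma4\big(\tfrac54+\phi''(w_i)\big). \tag{6}$$

No multiplier can offset the slope in $z$. This gives a simple way to rule out termination.

**Lemma 2.** Let $f$ be given by (4), and suppose that no constraint depends on $z$. If $\partial_zF\le-\frac34\varepsilon$ at a point, then (1) has no solution there with $\|\lambda\|_1\le\frac12$.

*Proof.* Such a solution has $t\ge\frac12$. Since $\mu\varepsilon/\ell=4\tau\mu$, the first coordinate of the residual in (1) has magnitude at least $\frac12\cdot\frac34\cdot4\tau\mu>\tau\mu$. ∎

## 4 An iteration lower bound for all radii and step sizes

Fix $L_1,L_2,\tau,\Delta>0$. Throughout this section $\mu$ is sufficiently small in terms of these constants, and $0\le\Gamma\le\mu^{-1/3}$. Set
$$\nu:=\big((1+\Gamma)\varepsilon^2\big)^{1/4},\qquad N:=\Big\lceil\frac{\Delta}{100\mu\nu^3}\Big\rceil,\qquad Z:=\frac{N(1+\Gamma)\varepsilon}{\nu}=\frac{N\nu^3}{\varepsilon},$$
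$$\kappa_j:=\nu\Big(1+\frac jN\Big)\quad(1\le j\le N),\qquad b:=\frac{\nu^2}{12N(5N)^N},\qquad G:=24N\mu.$$
As $\mu\to0$ we have $\nu\to0$ and $Z\to\infty$, uniformly in $\Gamma$.

The function $V$ becomes very negative when many $w_j$ are negative. To bound the barrier gap, we add to (5) the concave constraint
$$a_0:=8\mu-\frac{\mu\chi}{12}\sum_j(w_j)_-^4\ge0,\qquad \chi:=\frac{L_2\sqrt\mu}{L_1^{3/2}}\le1. \tag{7}$$
Where $w\ge0$, the gradient and Hessian of $a_0$ vanish, so (7) has no effect on (3) or (6).

**Lemma 3.** The problem (4), (5), (7) satisfies Assumption 1.

*Proof.* The Hessian of $F$ has norm at most $4$, so that of $f$ has norm at most $4\mu/\ell^2=L_1$. The third derivative of $f$ comes only from $h$. Its norm is $O(\tau L_1/Z^2)$, which is at most $L_2$.

The function $a_0$ is $C^3$. Since $w_j>-2$ on $\mathcal X$, its second and third derivatives there have norms at most $4\mu\chi/\ell^2\le L_1$ and $4\mu\chi/\ell^3=L_2/2$.

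For the gap, Lemma 1(d) shows that a term of $V$ with $w_j\ge0$ is at least $-42\nu^3$. By Lemma 1(a), a term with $w_j<0$ is at least
$$-|w_j|^3-\nu w_j^2\ge-2\nu^3-2w_j^4/\nu.$$
On $\mathcal X$ we have $\sum_j(w_j)_-^4\le96/\chi$, and $-\log a_0$ is smallest at $x^0$. Hence
$$\psi_\mu(x^0)-\inf_{\mathcal X}\psi_\mu\le\mu\Big(4\varepsilon Z+42N\nu^3+\frac{192}{\chi\nu}\Big)=46\mu N\nu^3+O(\mu^{1/4})\le\Delta,$$
where we used $\nu\ge\sqrt\varepsilon$. ∎

The next lemma contains the main argument. The small linear term $-bw_j$ keeps the iterates in the region $w\ge0$. The distinct values of $\kappa_j$ ensure that, among the coordinates still near zero, a step can move only the one with the largest index by much.

**Lemma 4.** Every trust-region sequence with shape bound $\Gamma$ satisfies, for $0\le k\le N$,
$$w^k\ge0,\qquad 0\le z^k\le\frac{kZ}N,\qquad w_j^k+\frac b\nu\le(5N)^k\frac b\nu\quad\text{for } j\le N-k.$$

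*Proof.* The claim holds for $k=0$. Assume it for some $k<N$ and drop the iteration index. The matrix in (3) is diagonal, and its rows read
$$\delta d_z=\varepsilon,\qquad D_jd_j=\kappa_jw_j+b-\phi'(w_j),\qquad D_j:=\phi''(w_j)-\kappa_j+\delta B_{jj}\ge0.$$
By Lemma 1(b),
$$D_j(w_j+d_j)=\delta B_{jj}w_j+b+w_j\phi''(w_j)-\phi'(w_j)\ge b>0.$$
Thus $D_j>0$ and $w_j+d_j>0$. As $\alpha\le1$, the next iterate has $w\ge0$.

Put $\tilde\delta:=\delta(1+5\gamma/16)$. By (6),
$$D_j=\tilde\delta-\kappa_j+(1+\delta\gamma/4)\,\phi''(w_j).$$
Let $J:=N-k$. The induction hypothesis gives $w_J\le\nu/(12N)$, so $\phi''(w_J)\le\nu/(4N)$. We claim that
$$\tilde\delta\ge\kappa_J-\frac{\nu}{2N}. \tag{8}$$
This is clear if $\tilde\delta\ge1$. Otherwise $\delta\gamma/4\le1$, and (8) follows from $D_J\ge0$.

By (8), $(1+\Gamma)\delta\ge\tilde\delta\ge\nu$. Hence $0<d_z\le(1+\Gamma)\varepsilon/\nu=Z/N$. For $j<J$, (8) also gives $D_j\ge\nu/(2N)$, so
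$$d_j\le\frac{2N}\nu(2\nu w_j+b)\le4N\Big(w_j+\frac b\nu\Big).$$
Since $\alpha\in(0,1]$ and $1+4N\le5N$, the claim holds for $k+1$. ∎

**Theorem 1.** Fix $L_1,L_2,\tau,\Delta>0$. For all sufficiently small $\mu$ and every $\Gamma\in[0,\mu^{-1/3}]$, there is a problem satisfying Assumption 1 with the following property. In every trust-region sequence with shape bound $\Gamma$, no iterate $x^k$ with
$$k\le\frac1{2300}\cdot\frac\Delta\mu\Big(\frac{L_1}{(1+\Gamma)\tau^2\mu}\Big)^{3/4} \tag{9}$$
is a $(\mu,\tau)$-approximate Fritz John point. The feasible region is convex, and all constraints but one are linear. The numbers of variables and constraints are of the order of the right side of (9).

*Proof.* Use the problem above, which satisfies Assumption 1 by Lemma 3. Since $100\cdot64^{3/4}<2300$, (9) implies $k\le N$. Lemma 4 gives $w^k\ge0$ and $z^k\in[0,Z]$, so $\partial_zF=-\varepsilon$ at $x^k$.

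Suppose that $(t,\lambda)$ satisfies (1) at $x^k$. As $a_0=8\mu$, its multiplier is at most $1/4$. The multiplier of $G(2+w_j)$ is at most $\mu/G$. We have $|\partial_jF|\le3$, $\nabla a_0=0$ and $\tau\ell\le1$. The $w_j$ coordinate of the residual in (1) therefore bounds the multiplier of $G(1-w_j)$ by
$$(\mu+3\mu+\tau\mu\ell)/G\le5\mu/G.$$
Thus $\|\lambda\|_1\le\frac14+6N\mu/G=\frac12$, which contradicts Lemma 2. ∎

**Remark 1.** For $\Gamma=0$, (9) matches (2) up to an absolute constant. The exponent remains $7/4$ for every bounded $\Gamma$. Within Definition 1, a guarantee of $O(\mu^{-3/2})$ under Assumption 1 requires $\Gamma=\Omega(\mu^{-1/3})$.

## 5 An iteration lower bound for simple bounds

The problem of Section 4 uses a new coordinate for every iteration, a nonlinear constraint, and a large scaling factor $G$. We now remove all three features for Euclidean sequences that take full steps and pass the ratio test.

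The idea is to reuse coordinates. We divide them into groups whose curvatures vary periodically with $z$. While one group supplies negative curvature, the groups that are far from their turn have positive curvature and return toward zero. Any full step that disturbs the current group also advances $z$, and the next group takes over before the current one is exhausted.

### 5.1 The construction

Let $L_1=L_2=\tau=\Delta=1$, so that $\ell=2\sqrt\mu$ and $\varepsilon=8\sqrt\mu$. Take $G=\ell$, which makes (5) the simple bounds $-2\ell\le x_i\le\ell$.

Let $P:=2308$. Fix a smooth $P$-periodic function $g:\mathbb R\to[-2,1]$ with $g=1$ on $[0,1]$ and $g=-2$ on $[2,P-1]$. Let $C_0\ge1$ bound the absolute values of its first three derivatives. Given $\theta\in(0,1)$, define the constants
$$C_1:=1004+\frac{128}\theta,\qquad R:=\big(12(C_1+42)\big)^{1/3},\qquad \zeta:=\min\Big\{\frac1{72P},\frac1{12C_0R^2}\Big\}.$$

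Let $m$ be an integer with
$$288P\log(1/\mu)\le m\le\tfrac18\mu^{-1/2}. \tag{10}$$
Set
$$T:=\Big\lfloor\frac m{144P}\Big\rfloor,\qquad K:=72T,\qquad N:=PK,\qquad \nu:=\varepsilon\sqrt{\zeta T},\qquad \Lambda:=\sqrt{T/\zeta},$$
$$Z:=\frac1{8\varepsilon\mu},\qquad \beta:=e^{-192T},\qquad b:=\frac{\beta\nu}6.$$
There are $2N\le m$ constraints. Index the coordinates of $w$ by $i=(p,j)$, with group $p\in\{0,\dots,P-1\}$ and $j\in\{1,\dots,K\}$. Define
$$\kappa_{p,j}(z):=\nu\Big(\frac jK+g\Big(\frac z\Lambda-p\Big)\Big).$$
Since $T\varepsilon\le1$, these definitions give
$$N\nu^2\le1,\quad N\le\Lambda^2,\quad \frac\varepsilon\Lambda=\frac\nu T,\quad |\kappa_i|\le2\nu,\quad |\kappa_i'|\le C_0\zeta\varepsilon,\quad |\kappa_i''|\le\frac{C_0\zeta\nu}T. \tag{11}$$

For the rest of this section, $\mu$ is sufficiently small in terms of $\theta$. By (10), $T\ge\log(1/\mu)$. Thus $T$ is large, and $\sqrt\mu\le\nu\le N^{-1/2}$. In particular,
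$$R\nu^{1/3}\le\tfrac1{10},\qquad 3\sqrt N\le\zeta T,\qquad \Lambda\le Z,\qquad b\le\nu^2,\qquad 9e^{-96T}\le\nu^3\le\frac\nu K. \tag{12}$$

**Lemma 5.** The problem (4), (5) satisfies Assumption 1 with $L_1=L_2=\Delta=1$. Moreover, $|f|\le1$ and $\|\nabla f\|_2\le1$ on $\mathcal X$.

*Proof.* On $\mathcal X$ we have $|w_i|\le2$. The third derivative of $U:=\frac12\sum_i\kappa_i(z)w_i^2$ along a unit vector $u$ satisfies
$$\Big|\sum_i\big(\tfrac12\kappa_i'''w_i^2u_z^3+3\kappa_i''w_iu_z^2u_i+3\kappa_i'u_zu_i^2\big)\Big|\le\frac{C_0\nu}\Lambda\Big(\frac{2N}{\Lambda^2}+\frac{6\sqrt N}\Lambda+3\Big)\le11C_0\zeta\varepsilon.$$
As $\mu/\ell^3=1/\varepsilon$, the third derivative of $f$ has norm at most $11C_0\zeta+O(Z^{-2})\le1$.

The same calculation gives $\|\nabla^2U\|\le8C_0\nu$. Hence $\|\nabla^2F\|\le4$ and $\|\nabla^2f\|\le1$.

Next, $|\partial_iF|\le4$ and $|\partial_zF|=O(\varepsilon+N\varepsilon)=O(1)$. So $\|\nabla f\|_2=O(\sqrt{N\mu})$, which is at most one.

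Finally, $|F|\le4\varepsilon Z+4N$, and $\Psi\ge-4\varepsilon Z-3N$ by Lemma 1(a). As $\Psi(0)=0$, both $|f|$ and the barrier gap are at most $\frac12+4N\mu\le1$. ∎

### 5.2 The effect of one step

Call a strictly feasible point *calm* if $w\ge0$ and $V(z,w)\le C_1\nu$. The origin is calm. At a calm point, Lemma 1(d) and $N\nu^3\le\nu$ give $\sum_iw_i^3\le R^3\nu$. By (12) and Hölder's inequality,
$$\|w\|_\infty\le\tfrac1{10},\qquad \|w\|_2^2\le N^{1/3}(R^3\nu)^{2/3}\le R^2. \tag{13}$$

Lemma 6 shows that the ratio test preserves calmness as long as $\delta\ge\nu$. It also shows that $\sigma=\nu/\delta$ acts as the duration of a step: both the advance of $z$ and the contraction of the stable coordinates are proportional to it.

**Lemma 6.** Let $(z,w)$ be calm with $0\le z\le Z$. Let $(z^+,w^+)=(z,w)+d$ be strictly feasible, where $d$ satisfies (3) with $\gamma=0$ and $\delta\ge\nu$. Suppose that the step passes the ratio test, and put $\sigma:=\nu/\delta$. Then $(z^+,w^+)$ is calm, and
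$$\frac{\sigma}{2T}\le\frac{z^+-z}{\Lambda}\le\frac{2\sigma}T, \tag{14}$$
$$w_i^+-\beta\le(1-\sigma/6)(w_i-\beta)\qquad\text{if }\kappa_i(z)\le-\nu, \tag{15}$$
$$w_i^++\beta\le\Big(1+\frac{3\nu}{\delta-\kappa_i(z)}\Big)(w_i+\beta)\qquad\text{if }\kappa_i(z)<\delta. \tag{16}$$

*Proof.* Let $H:=\nabla^2\Psi(z,w)$ and $D_i:=\delta+H_{ii}=\delta+\phi''(w_i)-\kappa_i\ge0$. The rows of (3) are
$$(\delta+H_{zz})\,d_z=\varepsilon+\sum_i\kappa_i'w_i\big(w_i^+-\tfrac12w_i\big), \tag{17}$$
$$D_id_i=(\kappa_i+\kappa_i'd_z)w_i+b-\phi'(w_i). \tag{18}$$
By (11) and (13), $|H_{zz}|=\frac12|\sum_i\kappa_i''w_i^2|\le\nu/4\le\delta/4$.

*A crude bound on $d_z$.* Feasibility gives $|w_i^+-w_i/2|\le3$, and (13) gives $\|w\|_1\le R\sqrt N$. So the right side of (17) has magnitude at most $2\varepsilon\sqrt N$. Using (12),
$$\varepsilon|d_z|\le\frac{3\varepsilon^2\sqrt N}{\delta}=\sigma\nu\,\frac{3\sqrt N}{\zeta T}\le\sigma\nu. \tag{19}$$
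It follows that $|\kappa_i'd_z|\le\nu/4$ and $|d_z|\le\nu/\varepsilon=\zeta\Lambda\le Z$. In particular, $\Psi=-\varepsilon z+V$ at both points.

*Positivity.* By (18) and Lemma 1(b),
$$D_iw_i^+=(\delta+\kappa_i'd_z)w_i+b+w_i\phi''(w_i)-\phi'(w_i)>0.$$
Hence $D_i>0$ and $w^+>0$.

*Calmness.* Let $A:=H+\delta I\succeq0$. By (3), the predicted decrease in $\Psi$ is $\frac12d^TAd+\frac12\delta\|d\|_2^2$. Expanding $(d+v)^TA(d+v)\ge0$ shows that, for every $v$, this is at least
$$\nabla\Psi^Tv-\tfrac12v^TAv.$$

Take $v_i=\sigma w_i/16$ where $w_i\ge10\nu$, and set all other entries, including $v_z$, to zero. For these $i$, Lemma 1 gives
$$\partial_i\Psi\ge\tfrac12w_i^2-2\nu w_i-\nu^2\ge\tfrac14w_i^2,\qquad \sigma D_i\le3w_i+3\nu\le4w_i.$$
The $w$ block of $A$ is diagonal, so the predicted decrease is at least
$$\frac\sigma{128}\sum_{w_i\ge10\nu}w_i^3\ge\frac\sigma{128}\Big(\sum_iw_i^3-1000\nu\Big)\ge\frac\sigma{128}(V-1004\nu).$$
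The last inequality uses $V\le\sum_i(\frac12w_i^3+\nu w_i^2)\le\sum_iw_i^3+4N\nu^3$.

Write $V^+=V(z^+,w^+)$. The ratio test and (19) give
$$V^+\le V+\sigma\nu-\frac{\theta\sigma}{128}(V-1004\nu)=\Big(1-\frac{\theta\sigma}{128}\Big)V+\frac{\theta\sigma}{128}C_1\nu\le C_1\nu.$$
Thus the new point is calm.

*Proof of (14).* Now (13) applies at both points. The sum in (17) therefore has magnitude at most $\frac32C_0\zeta R^2\varepsilon\le\varepsilon/4$. Hence $\frac35\varepsilon/\delta\le d_z\le\frac53\varepsilon/\delta$, and (14) follows from $\varepsilon/\Lambda=\nu/T$.

*Proof of (15).* If $\kappa_i\le-\nu$, the right side of (18) is at most $b-\frac12w_i(\nu+w_i)$. Also $\delta\le D_i\le3(\delta+w_i)$. So
$$d_i\le\frac b\delta-\frac{w_i(\nu+w_i)}{6(\delta+w_i)}\le\frac\sigma6(\beta-w_i).$$

*Proof of (16).* The right side of (18) is at most $3\nu(w_i+\beta)$, and $D_i\ge\delta-\kappa_i>0$. ∎

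### 5.3 Negative curvature persists

A method can move any one coordinate far from zero by choosing $\delta$ close to its $\kappa_i$, when (3) permits this. Lemma 7 shows that there is not enough time to do so for the whole current group. An averaging argument controls the gradual growth of the remaining coordinates.

**Lemma 7.** Consider a Euclidean trust-region sequence with all step sizes equal to one that passes the ratio test. Suppose that $z^0,\dots,z^k\in[0,Z]$ and $\delta_0,\dots,\delta_{k-1}\ge\nu$. Then some diagonal entry of $\nabla^2\Psi(z^k,w^k)$ is at most $-\nu$. Consequently $\delta_k\ge\nu$.

*Proof.* By induction, Lemma 6 applies to every step $l<k$. Write $\sigma_l:=\nu/\delta_l$ and $\xi_l:=z^l/\Lambda$. By (14), $\xi_l$ increases, by at most one per step.

Let $q:=\lfloor\xi_k\rfloor$, and consider only the group $p\equiv q \pmod P$. Abbreviate $w^l_j:=w^l_{p,j}$ and $\kappa^l_j:=\kappa_{p,j}(z^l)$. Let $k_0\le k$ be the first index with $\xi_{k_0}\ge q-1$.

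*The group starts near zero.* We claim that
$$w_j^{k_0}\le2\beta\quad\text{for all } j. \tag{20}$$
Whenever $\xi_l\in\mathcal I:=[q+2-P,\,q-1)$ we have $\kappa_j^l\le-\nu$, so (15) applies.

If $q+2-P\le0$, all iterates before $k_0$ have $\xi_l\in\mathcal I$. As $w^0=0$, (15) gives $w_j^{k_0}\le\beta$.

Otherwise, the steps that start in $\mathcal I$ are consecutive, end at $k_0$, and together advance $\xi$ by at least $P-4$. By (14), their values of $\sigma_l$ sum to at least $T(P-4)/2=1152T$. Then (15) gives $w_j^{k_0}-\beta\le e^{-192T}=\beta$. This proves (20).

*Few coordinates can be targeted.* Since $\xi_k-\xi_{k_0}<2$, (14) gives
$$\sum_{l=k_0}^{k-1}\sigma_l\le4T. \tag{21}$$
Say that step $l$ *hits* $j$ if $|\delta_l-\kappa_j^l|\le\nu/K$. The values $\kappa^l_1,\dots,\kappa_K^l$ are spaced $\nu/K$ apart, so a step hits at most three indices. It hits none unless $\delta_l\le3\nu$, that is, unless $\sigma_l\ge1/3$. By (21), at most $36T=K/2$ indices are hit during steps $k_0,\dots,k-1$.

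*The other coordinates grow slowly on average.* Define
$$c_{jl}:=\log\Big(1+\frac{3\nu}{\delta_l-\kappa_j^l}\Big)\quad\text{if }\delta_l-\kappa_j^l>\frac\nu K,$$
and $c_{jl}:=0$ otherwise. We claim that $\sum_jc_{jl}\le12K\sigma_l$.

If $\delta_l\ge4\nu$, then $\delta_l-\kappa_j^l\ge\delta_l/2$, so each term is at most $6\sigma_l$. If $\delta_l<4\nu$, consider the differences $\delta_l-\kappa_j^l$ that exceed $\nu/K$. The $r$th smallest of them exceeds $r\nu/K$, so
$$\sum_jc_{jl}\le\sum_{r=1}^K\log\frac{4K}r\le K\log(4e)\le3K\le12K\sigma_l.$$

Together with (21), the claim gives $\sum_j\sum_{l=k_0}^{k-1}c_{jl}\le48KT$. At least $K/2$ indices are never hit, so one of them, say $j$, has $\sum_{l=k_0}^{k-1}c_{jl}\le96T$.

*This coordinate stays near zero.* We show by induction on $l=k_0,\dots,k$ that
$$w_j^l+\beta\le3\beta\exp\Big(\sum_{l'=k_0}^{l-1}c_{jl'}\Big)\le3e^{-96T}. \tag{22}$$
The case $l=k_0$ is (20). If (22) holds at some $l<k$, then $\phi''(w_j^l)\le\nu/K$ by Lemma 1(c) and (12). The semidefiniteness in (3) gives $\delta_l-\kappa_j^l\ge-\nu/K$. As $j$ is not hit, in fact $\delta_l-\kappa_j^l>\nu/K$. Now (16) gives (22) at $l+1$.

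Finally, $\xi_k\in[q,q+1)$ implies $\kappa_j^k=\nu(1+j/K)$. By (22), $\phi''(w_j^k)\le\nu/K$. Hence the diagonal entry $\phi''(w_j^k)-\kappa_j^k$ is at most $-\nu$. ∎

**Theorem 2.** For every $\theta\in(0,1)$ there are $c,\mu_0>0$ such that the following holds whenever $0<\mu\le\mu_0$ and the integer $m$ satisfies (10). There is a problem with at most $m$ variables, constrained only by at most $m$ simple bounds, such that:

1. Assumption 1 holds with $L_1=L_2=\Delta=1$, and $|f|\le1$ and $\|\nabla f\|_2\le1$ on $\mathcal X$.
2. In every Euclidean trust-region sequence that has all $\alpha_k=1$ and passes the ratio test with parameter $\theta$, no $\mu$-approximate Fritz John point lies within distance $\sqrt\mu$ of an iterate $x^k$ with
$$k\le c\sqrt m\,\mu^{-3/2}.$$

In particular, $m=\lfloor\mu^{-1/2}/8\rfloor$ forces $\Omega(\mu^{-7/4})$ iterations.

*Proof.* Part 1 is Lemma 5.

For part 2, apply Lemmas 7 and 6 alternately. As long as $z^k\le Z$, we have $\delta_k\ge\nu$, the next iterate is calm, and $0<z^{k+1}-z^k\le2\Lambda/T=2\varepsilon/\nu$. So $x^k$ is calm and $z^k\in[0,Z]$ whenever
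$$k\le\frac{Z\nu}{2\varepsilon}=\frac{\sqrt{\zeta T}}{128}\,\mu^{-3/2}.$$
Since $T\ge m/(288P)$, this covers the stated range for a suitable $c$.

Take a point within distance $\sqrt\mu=\ell/2$ of such an iterate. It has $z\in[-Z,3Z]$. By (13), it also has $\|w\|_2\le2R$, and all its slacks are at least $0.4\,\ell=0.8\sqrt\mu$. Hence
$$\partial_zF\le-\varepsilon+2C_0\zeta R^2\varepsilon\le-\tfrac34\varepsilon.$$
Any $\lambda$ satisfying (1) there has $\|\lambda\|_1\le2.5\,m\sqrt\mu\le\frac12$. Lemma 2 completes the proof. ∎

## 6 Comparison with existing results

Theorem 2 separates Euclidean trust regions from affine scaling. The upper bounds in [8, 13] use other stopping tests and assumptions, so we include a version that matches ours. The argument is the affine scaling argument of [8], and we do not claim the rate as new.

**Proposition 1.** Suppose that the constraints are linear, Assumption 1 holds with $L_1=L_2=1$, and $\mu\le1$. Take full steps that minimize $\mathcal M_x$ over $\{u:u^TB_\gamma(x)u\le\mu/16\}$ with $\gamma=\mu^{-1/3}$. Then a $\mu$-approximate Fritz John point is reached within $1+50\Delta\mu^{-3/2}$ steps. Every step has length at most $\sqrt\mu/4$, and all but possibly the last pass the ratio test with $\theta=1/2$.

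*Proof.* We work in the original coordinates. Let $d$ be the step, $\delta$ its multiplier in (3), and $p:=S^{-1}\nabla a(x)d$. Then $\|d\|_2\le\sqrt\mu/4$ and $\|p\|_2\le\mu^{1/6}/4$. So the step is strictly feasible, and Taylor's theorem gives
$$|\psi_\mu(x+d)-\psi_\mu(x)-\mathcal M_x(d)|\le\tfrac16\|d\|_2^3+\tfrac49\mu\|p\|_2^3\le\mu^{3/2}/100.$$

Suppose that $\delta\ge\sqrt\mu$. Then the trust-region constraint is active, and $\mathcal M_x(d)\le-\delta\mu/32\le-\mu^{3/2}/32$. The ratio test holds, and $\psi_\mu$ falls by at least $\mu^{3/2}/50$. This can happen in at most $50\Delta\mu^{-3/2}$ consecutive steps from $x^0$.

Suppose instead that $\delta<\sqrt\mu$. Then (3) reads
$$\nabla f(x)+\nabla^2f(x)d+\delta d=\nabla a^Ty,\qquad y_i:=\frac{\mu-(\mu+\delta\mu^{2/3})p_i}{a_i(x)}.$$
Here $y\ge0$ and $y_ia_i(x+d)\le\frac32\cdot\frac54\mu\le2\mu$. Also,
$$\|\nabla f(x+d)-\nabla a^Ty\|_2\le\delta\|d\|_2+\tfrac12\|d\|_2^2\le\mu.$$
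Dividing $(1,y)$ by $1+\|y\|_1$ gives (1) at $x+d$. ∎

Table 1 collects the bounds.

| Constraints | Steps | Iterations | Source |
|---|---|---|---|
| nonconvex | ball, prescribed radius and step size | $O(\mu^{-7/4})$ | [9] |
| linear, plus one concave | ball, any radii, any step sizes in $(0,1]$ | $\Omega(\mu^{-7/4})$ | Theorem 1 |
| at most $m$ bounds, $m$ as in (10) | ball, any radii, full steps, ratio test | $\Omega(\sqrt m\,\mu^{-3/2})$ | Theorem 2 |
| linear | ellipsoid with $\gamma=\mu^{-1/3}$ | $O(\mu^{-3/2})$ | Proposition 1, after [8] |

*Table 1. Worst-case iterations to reach a $\mu$-approximate Fritz John point, with a fixed barrier parameter, exact subproblem solutions and $L_1=L_2=\Delta=1$.*

Our results are not oracle lower bounds, and Proposition 1 shows that the problems of Theorem 2 can be solved faster by other steps. The results do not cover a changing barrier parameter, primal-dual Hessians, or step sizes above one.

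The constructions also rely on an exponentially small coefficient $b$, so they do not constrain truncated or randomly perturbed subproblem solvers. They do constrain any worst-case guarantee for an inexact rule that admits the exact solution, such as the rule in [9, Remark 1].

To improve on (2), a method must therefore change something other than its radii and its step sizes in $(0,1]$. We do not know whether the factor $\sqrt m$ in Theorem 2 is sharp when $m$ is much smaller than $\mu^{-1/2}$.
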